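# The Approximation Threshold of Pre-Disaster Network Investment Under a Proportional Failure Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the pre-disaster investment model of Zhang et al., a planner reinforces links of a directed network, after which up to a fraction $\psi$ of the unreinforced links fail. The planner pays for the investment and for the shortest surviving route. We ask how much an optimal plan can save over reinforcing a single route. Let $J^*$ be the optimal cost and $a_{\max}$ the largest investment cost of one link. We prove that the best single route costs at most $(J^*+a_{\max})/\psi$, and at most $\lceil1/\psi\rceil J^*+(\lceil1/\psi\rceil-1)a_{\max}$. For every fixed rational $\psi\in(0,1)$, no polynomial-time algorithm can lower the factor $1/\psi$ or the coefficient $\lceil1/\psi\rceil-1$, even with a mixed-integer programming oracle, unless the polynomial hierarchy collapses. Under the same assumption, there are instances on which polynomially many Benders cuts add almost nothing to the lower bound given by one shortest path computation.

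**Index Terms**—Approximation threshold, decision-dependent uncertainty, network reinforcement, polynomial hierarchy, robust optimization.

## I. INTRODUCTION

### A. Background

Zhang et al. [1] give a Benders algorithm for two-stage robust optimization (RO) with decision-dependent uncertainty (DDU). They test it on a robust version of the highway investment problem of [2]. Its uncertainty set is unusual: the number of failures is limited to a fraction $\psi$ of the links left unreinforced.

In their case study, the optimal plan at $\psi=0.5$ and $\psi=0.6$ reinforces one complete origin–destination route. We call such a plan a *corridor*. The best corridor needs no recourse and is found by Dijkstra's algorithm. This suggests two questions. How much can the two-stage optimum save over the best corridor? How much of that saving can an algorithm be guaranteed to find?

### B. Literature Review

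Earlier work falls into three groups.

1) *Two-Stage RO:* Exact algorithms under DDU appear in [1], [3]. The bounded problem with discrete first-stage decisions and continuous recourse is $\Sigma_2^p$-complete; see [4]. Static solutions are compared with adjustable ones in [5] for fixed uncertainty sets. We know of no earlier approximation result for the investment model of [1].

2) *Interdiction and Fortification:* In shortest path interdiction, an adversary deletes a prescribed number of links to lengthen the shortest route. Approximating it within a factor below 2 is NP-hard [6]. Lee [7] excludes every constant factor under the Unique Games Conjecture, a proof of which was announced in [8]. These results concern the adversary alone, so they do not restrict algorithms that call a mixed-integer linear programming (MILP) solver. Closest to our hardness result is [9], which proves that the *exact* problem with a preceding fortification stage is $\Sigma_2^p$-complete. Fault-tolerant path design for a prescribed number of failures is studied in [10].

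3) *Proof Techniques:* Our upper bound extends the level-set argument behind the width–length inequality [11], [12]. Using codes and dispersers to create gaps in the polynomial hierarchy follows [13], [14], and our label-counting step is the standard one of [15]. Slow indestructible links placed beside fast destructible ones appear in [6], [7].

### C. Contribution and Organization

1) *On the Structural Side:* In every network, the best corridor costs at most $(J^*+a_{\max})/\psi$ (Theorem 1). When single links are cheap relative to the corridor, it is therefore essentially a $1/\psi$-approximation.

2) *On the Computational Side:* For every fixed rational $\psi\in(0,1)$, it is $\Sigma_2^p$-hard to tell whether the corridor is exactly optimal or loses almost the whole factor $1/\psi$. This holds on acyclic networks with arbitrarily cheap links (Theorem 2), and it is our main result. The construction also strengthens the exact hardness of [9] to $\Sigma_2^p$-hardness of approximation within every constant, on directed networks.

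Section II states the model. Sections III and IV give the guarantee and its optimality, Section V gives applications, and Section VI concludes. The main proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $a(X)=\sum_{e\in X}a_e$, and similarly for $c$. An interval $[s,t]$ with $s>t$ is empty. The class $\mathrm P^{\mathrm{NP}}$ is polynomial time with an NP oracle, or equivalently an MILP oracle. Either equality $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$ or $\Sigma_2^p=\Pi_2^p$ would collapse the polynomial hierarchy.

## II. PROBLEM FORMULATION

Let $N=(V,E)$ be a directed network with origin $O$ and destination $D$. Parallel links are allowed. Link $e$ has length $c_e$ and investment cost $a_e$, and $a_{\max}=\max_e a_e$.

*Assumption 1:* 1) $0<\psi<1$; 2) all $a_e$ and $c_e$ are nonnegative rationals; 3) $N$ contains an $O$–$D$ path.

A *plan* is a set $X\subseteq E$ of reinforced links, and $U=E\setminus X$. Let $d(F)$ be the $O$–$D$ distance after the links of $F$ fail, with $d(F)=\infty$ if no path remains. Define

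$$T(X)=\max\{d(F):F\subseteq U,\ |F|\le\lfloor\psi|U|\rfloor\},\tag{1}$$

$$J(X)=a(X)+T(X),\qquad J^*=\min_{X\subseteq E}J(X).\tag{2}$$

This is problem (28) of [1]. The uncertainty polytope used there has binary vertices and the recourse cost is convex, so the worst case is a failure set. Robust feasibility means $T(X)<\infty$.

*Remark 1 (Two Effects of Reinforcement):* Reinforcing a link protects it and also lowers the failure budget everywhere. At $\psi=0.3$, the optimal plan in [1] consists of Link 9 and the two cheapest links, and adding those two lowers the budget from 2 to 1. A lower bound on $J^*$ must account for both effects.

## III. SOLUTION METHOD

**Algorithm 1** Corridor Reinforcement

1. Find an $O$–$D$ path $P$ minimizing $a(P)+c(P)$, and call the minimum $C$.
2. Return the plan $X=P$.

The path $P$ survives every failure set, so $J^*\le J(P)\le C$.

**Theorem 1:** Let Assumption 1 hold and put $g=\lceil1/\psi\rceil$. For a plan $X$, let $\bar a(X)$ be the mean investment cost of its unreinforced links, or 0 if there are none. Then

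$$C\le a(X)+\frac{T(X)+\bar a(X)}{\psi},\tag{3}$$

$$C\le a(X)+g\,T(X)+(g-1)a_{\max}.\tag{4}$$

In particular,

$$C\le\frac{J^*+a_{\max}}{\psi}\qquad\text{and}\qquad C\le gJ^*+(g-1)a_{\max}.\tag{5}$$

One shortest path computation thus places $J^*$ in the interval $[\psi C-a_{\max},\,C]$.

*Remark 2 (Role of the Proportional Budget):* No such bound holds for a fixed number of failures. Place $n$ pairs of parallel links in series, each link with cost 1 and length 0. Against one failure the empty plan costs 0, while every corridor costs $n$.

## IV. OPTIMALITY OF THE GUARANTEE

When links are cheap, even the two ends of the interval above are hard to tell apart.

**Theorem 2:** Fix a rational $\psi\in(0,1)$, an integer $n\ge1$, and $\varepsilon>0$ with $\lfloor\psi n\rfloor/n+\varepsilon<1$. For acyclic networks with $C=1$ and $a_{\max}\le1/n$, it is $\Sigma_2^p$-hard to distinguish

$$\text{(Y)}\quad J^*\le\frac{\lfloor\psi n\rfloor}{n}+\varepsilon\qquad\text{from}\qquad\text{(N)}\quad J^*=1.$$

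For constants $\rho,\beta\ge0$, say that an algorithm has *guarantee* $(\rho,\beta)$ if it always returns a plan with $J(X)\le\rho J^*+\beta a_{\max}$. Algorithm 1 has the guarantees $(1/\psi,1/\psi)$ and $(g,g-1)$.

**Corollary 3:** Fix a rational $\psi\in(0,1)$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, every guarantee $(\rho,\beta)$ of a polynomial-time algorithm with an MILP oracle satisfies both $\rho\ge1/\psi$ and $\beta\ge g-1$.

*Proof:* If $\rho<1/\psi$, choose $n$ large and $\varepsilon$ small so that $\rho(\psi+\varepsilon)+\beta/n<1$. If $\beta<g-1$, choose $n=g-1$, for which $\lfloor\psi n\rfloor=0$, and a small $\varepsilon$ with $\rho\varepsilon+\beta/n<1$. In either case, on the instances of Theorem 2 the returned plan has $J(X)<1$ exactly when (Y) holds. One NP query decides whether $J(X)\ge1$. ∎

When $1/\psi$ is an integer, Algorithm 1 attains both limits at once. For $\psi=1/2$, neither constant in $C\le2J^*+a_{\max}$ can be improved.

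*Remark 3 (Outline of the Reduction):* Three steps are needed.

1) The good plan in case (Y) must be almost free, so case (N) must withstand a planner who buys many times as many links. A list-decodable code provides this (Lemma 8).

2) The gap must appear in route length. We place blocks in series so that delaying one block costs the adversary more than all later blocks could save (Lemma 9).

3) The budget must be a fraction $\psi$ of the unreinforced links. We absorb it with two-lane ladders. A ladder slows down linearly until a fraction $\psi$ of its shortcuts have failed, and one more failure can disconnect it (Lemma 10).

## V. APPLICATIONS

### A. Application 1: Lower Bounds From Benders Cuts

The master problem of [1] is a relaxation of (2). Each of its cuts is indexed by a vertex of a dual polyhedron of the recourse problem. The next statement holds however those vertices are selected.

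**Corollary 4:** Fix a rational $\psi\in(0,1)$ and a rational $\varepsilon\in(0,1-\psi)$. Unless $\Sigma_2^p=\Pi_2^p$, for every polynomial $f$ there is an instance with $J^*=C=1$ and $a_{\max}\le\varepsilon$ on which every master problem with at most $f(|E|)$ cuts has value at most $\psi+\varepsilon$.

*Proof:* Suppose this fails for some $f$, and apply Theorem 2 with $n\ge1/\varepsilon$. In case (N), there is a list of at most $f(|E|)$ dual vertices such that every plan violates a feasibility cut or has master objective above $\psi+\varepsilon$. In case (Y), no such list exists, because the master problem is a relaxation. Dual vertices have polynomial encoding length, and for a given plan each cut is evaluated by a linear program. Hence (N) is recognized in $\Sigma_2^p$, which gives $\Pi_2^p\subseteq\Sigma_2^p$. ∎

On these instances Theorem 1 already gives the lower bound $\psi-\varepsilon$.

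### B. Application 2: Shortest Path Fortification

In the classical fortification game, the defender protects $L$ links and the adversary then deletes at most $B'$ unprotected links.

**Corollary 5:** Fix an integer $K\ge2$. For directed networks with lengths in $\{0,1\}$, it is $\Sigma_2^p$-hard to distinguish the following cases:

- Some $L$ protected links keep the distance at most 1.
- Whichever $KL$ or fewer links are protected, the adversary can make the distance at least $K$.

The proof is at the end of the Appendix.

### C. Application 3: Costs Proportional to Length

In (3) and (4), only the travel cost is inflated, and the investment is not. This helps when reinforcement is priced per unit length.

**Corollary 6:** Under Assumption 1, if $a_e=\lambda c_e$ for all $e$, then $C\le J^*+(g-1)a_{\max}$. For $\psi\ge1/2$, the corridor is then optimal up to the cost of one link.

*Proof:* Let $X$ be optimal. Apply (4) to the same network with the same costs and all lengths set to zero. This gives $\lambda d(\emptyset)\le a(X)+(g-1)a_{\max}$. In the original network, $d(\emptyset)\le T(X)$ and $C=(1+\lambda)d(\emptyset)$. Adding the two inequalities proves the claim. ∎

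## VI. CONCLUSIONS

Under a proportional failure budget, two-stage planning saves at most a factor $1/\psi$ over one reinforced route, apart from the cost of $1/\psi$ links. Savings arbitrarily close to this factor occur. Unless the polynomial hierarchy collapses, polynomially many MILP solves cannot guarantee any better factor.

These are worst-case statements, and Theorem 1 is informative only when single links are cheap. In the nine-link example of [1], $C=1733.52$ and $a_{\max}=800$, so the additive term dominates. The reduction uses directed links and unequal costs, some of them zero, and its polynomial degree grows rapidly with $n$ and $1/\varepsilon$. We have not determined the thresholds for undirected networks, planar networks or equal costs.

## APPENDIX

### A. Proof of Theorem 1

Fix a plan $X$. Give link $e$ the weight $c_e+a_e$ if $e\in U$, and $c_e$ otherwise. Let $\Delta$ be the $O$–$D$ distance for these weights. A path attaining $\Delta$ shows that

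$$C\le a(X)+\Delta.\tag{6}$$

Let $\pi(v)$ be the minimum of $\Delta$ and the weighted distance from $O$ to $v$. Then $\pi(v)-\pi(u)$ is at most the weight of any link $(u,v)$. For $e=(u,v)\in U$, put $I_e=[\pi(u)+c_e,\ \pi(v)]$. This interval has length at most $a_e$.

**Lemma 7:** Let $A\subseteq[0,\Delta]$ be a finite union of intervals of total length $t$, and let $F(A)=\{e\in U:I_e\cap A\ne\emptyset\}$. Then $d(F(A))\ge t$.

*Proof:* Consider an $O$–$D$ path avoiding $F(A)$. The intervals $[\pi(u),\pi(v)]$ of its links $e=(u,v)$ cover $[0,\Delta]$. Each meets $A$ in measure at most $c_e$. For $e\in X$, this is because the interval has length at most $c_e$. For $e\in U$, it is because $I_e$ misses $A$. Summing along the path proves the claim. ∎

*Proof of Theorem 1:* If $U=\emptyset$, then $T(X)=\Delta$ and (6) suffices. Assume $U\neq\emptyset$.

For (3), put $t=\psi\Delta-\bar a(X)$. By (6) it suffices to show $T(X)\ge t$, and we may assume $t>0$. Join the ends of $[0,\Delta]$ into a circle, and let $A$ be a uniformly placed arc of length $t$. It meets $I_e$ with probability at most $(t+a_e)/\Delta$, so

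$$\mathbb E|F(A)|\le|U|\,\frac{t+\bar a(X)}{\Delta}=\psi|U|.$$

Some arc therefore has $|F(A)|\le\lfloor\psi|U|\rfloor$, and Lemma 7 gives $T(X)\ge t$.

For (4), put $t=(\Delta-(g-1)a_{\max})/g$, and again assume $t>0$. Place $g$ open intervals of length $t$ in $[0,\Delta]$, separated by gaps of length $a_{\max}$. Each $I_e$ meets at most one of them. One of them therefore has $|F(A)|\le|U|/g\le\psi|U|$, and Lemma 7 gives $T(X)\ge t$.

Taking $X$ optimal yields (5). ∎

### B. Games With Banned Labels

We reduce from deciding a Boolean formula $\exists\xi\,\forall\zeta\,\varphi(\xi,\zeta)$, which is $\Sigma_2^p$-complete [16].

A *game* consists of a bipartite graph, a label set $\Gamma$, and a set $A_\omega\subseteq\Gamma^2$ of accepted pairs for each edge $\omega$. Its value is the largest fraction of edges that receive accepted pairs under a labeling of the vertices. We use three published results.

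- **(F1)** *List decoding* [17]. For each $\delta>0$ there are an integer $q$ and a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^k\to[q]^{L}$, with $L$ polynomial in $k$, having the following property. Given a word, all messages whose encodings agree with it in at least $\delta L$ positions can be listed in polynomial time.

- **(F2)** *Assignment testing* [18, Sec. 9]. There are a finite set $\Gamma_0\supseteq\{0,1\}$, a constant $\varepsilon_0>0$, and a polynomial-time map from Boolean circuits to lists of two-variable constraints. The variables are the Boolean inputs and auxiliary variables over $\Gamma_0$. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance at least $\delta$ from all accepted inputs, every extension violates at least a fraction $\varepsilon_0\delta$ of them.

- **(F3)** *Parallel repetition* [19], [20]. The $t$-fold product of a game has $t$-tuples as vertices, edges and labels, and accepts when every coordinate accepts. For all $\delta,\eta>0$ and every size of $\Gamma$, there is a $t$ such that the $t$-fold product of any game of value at most $1-\delta$ has value at most $\eta$.

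We equip a game $G$ with a set $I$ of *items*, each of which *bans* some vertex–label pairs. For $S\subseteq I$, let $\mathrm{val}(G,S)$ be the value when an edge counts only if neither of its labels is banned by an item of $S$.

**Lemma 8:** Fix an integer $K\ge2$. From the formula one can compute in polynomial time a set $I$, an integer $L\geq1$ and, for each fixed $\eta>0$, a game $G_\eta$ with items $I$. Every edge has an accepted pair, and the number of labels is at most a constant $\gamma(\eta)$ depending only on $K$ and $\eta$. Moreover:

a) If the formula is true, there is an $S$ with $|S|=L$ such that $\mathrm{val}(G_\eta,S)\le\eta$ for all $\eta$.

b) If it is false, then $\mathrm{val}(G_\eta,S)=1$ for all $\eta$ and all $S$ with $|S|\le KL$.

*Proof:* Apply (F1) with $\delta=1/(16K)$. Put

$$I=[L]\times[q],\qquad S_\xi=\{(j,\mathrm{Enc}(\xi)_j):j\in[L]\},\qquad \Lambda(Z)=\{\xi:|Z\cap S_\xi|\ge L/2\}.$$

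If $Z\subseteq I$ and $|Z|\le KL$, then $\Lambda(Z)$ can be listed in polynomial time. To see this, form $4K$ words. At position $j$, the $i$-th word has the $i$-th smallest $b$ with $(j,b)\in Z$, or 1 if there is none. At most $L/4$ positions carry more than $4K$ elements of $Z$. So for each $\xi\in\Lambda(Z)$, some word agrees with $\mathrm{Enc}(\xi)$ in at least $L/(16K)$ positions. Decode all the words and discard the messages outside $\Lambda(Z)$. Let $\ell\ge1$ be a polynomial bound on $|\Lambda(Z)|$.

*The circuit.* Its input consists of strings $\zeta_1,\dots,\zeta_\ell$ of total length $\mu\ge1$, and $\mu$ copies of the indicator vector of a set $Z\subseteq I$. It accepts when the copies agree, $|Z|\le KL$, and $\varphi(\xi_i,\zeta_i)=0$ for each member $\xi_i$ of $\Lambda(Z)$, taken in lexicographic order. The input length is at most $2\mu qL$. Say that an input *respects* $S$ if all copies of all bits indexed by $S$ equal 1.

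If the formula is false and $|S|\le KL$, then $Z=S$ with suitable $\zeta_i$ is an accepted input respecting $S$.

If the formula is true with witness $\xi^*$, take $S=S_{\xi^*}$. Every accepted input has $\xi^*\notin\Lambda(Z)$, so $|S\setminus Z|>L/2$. Every input respecting $S$ is thus at relative distance at least $1/(4q)$ from all accepted inputs.

*The base game.* Apply (F2). By adding dummy variables, we may assume that each constraint involves two distinct variables. Join each constraint to its two variables. An edge accepts if the label of the constraint is a pair of admissible values that satisfies it and agrees with the label of the variable. Item $i$ bans the label 0 at all $\mu$ copies of bit $i$. The circuit accepts $Z=\emptyset$, so every edge has an accepted pair.

In case b), the value is 1 by (F2). In case a), take any labeling, and change each banned or inadmissible variable label to 1. No counted edge is lost, and the input now respects $S$. At least a fraction $\varepsilon_0/(4q)$ of the constraints are violated, and each loses one of its two edges. The value is therefore at most $1-\varepsilon_0/(8q)$.

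*Repetition.* Let $G_\eta$ be the $t$-fold product, in which an item bans a labeled tuple if it bans some coordinate. For fixed $S$, this is the product of the base game in which banned labels are rejected. By (F3), a constant $t$ gives a). Products preserve b) and the existence of accepted pairs. ∎

### C. Guarded Networks

A *guarded network* is an acyclic network with three kinds of arcs:

- *fixed* arcs, of length 0 or 1;
- *weak* arcs, of length 0, each with a positive weight;
- *optional* arcs, of length 0.

For a set $S$ of optional arcs, $H_S$ is the network $H$ with all other optional arcs deleted. An *attack* removes a set of weak arcs, and its weight is their total weight.

**Lemma 9:** Fix an integer $K\ge2$. From the formula one can compute in polynomial time a guarded network $H$ and positive integers $B,L$. The weights and $B$ are polynomially bounded integers, and every $O$–$D$ path contains a weak arc. Moreover:

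a) If the formula is true, there is an $S$ with $|S|=L$ such that every attack of weight at most $B$ leaves an $O$–$D$ path of length at most 1 in $H_S$.

b) If it is false, then for every $S$ with $|S|\le KL$, some attack of weight at most $B$ makes the distance in $H_S$ at least $K$.

*Proof:* Use Lemma 8. For each item $i$, create a node $o_i$ and an optional arc $O\to o_i$, which we identify with $i$. All arcs below have length 0 unless stated otherwise.

*Step 1: One block.* A block is built from an integer $\kappa\ge1$ and the game $G=G_\eta$ with $\eta=1/(8\kappa^2)$. Let $M$ be the number of edges of $G$. The block has an entrance $s$ and an exit $s'$.

- For each edge $\omega=(u,v)$, build a *chain* from $s$ to $s'$. It consists of one *stage* for each $(b,b')\in A_\omega$, placed in series.
- The stage for $(b,b')$ has two parallel branches, one for the pair $z=(u,b)$ and one for $z=(v,b')$. A branch is a weak arc of weight $4\kappa/M$, called a *gate* of $z$, followed by a fixed arc.
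- Add a fixed arc of length 1 from $s$ to every node joining two consecutive stages.
- For each pair $z=(v,b)$ having $n_z\ge1$ gates, create a *hub* $h_z$. Add fixed arcs to $h_z$ from the head of each gate of $z$, and from each $o_i$ such that $i$ bans $z$.
- Add a weak arc $s\to h_z$ of weight $\deg(v)/M$, called the *toll* of $z$. Add a weak arc $h_z\to D$ of weight $4\kappa n_z/M$, called its *drain*.

The drain of $z$ weighs as much as all its gates together. Let $R$ be the total weight of the drains. Then

$$R=\frac{8\kappa}{M}\sum_\omega|A_\omega|\le8\kappa\,\gamma(\eta)^2.\tag{7}$$

*Step 2: A cheap attack.* Suppose $\mathrm{val}(G,S)=1$, and fix a labeling attaining it. For each pair used by the labeling, remove its gates and its toll. For every other pair, remove its drain. The weight is $R+\sum_v\deg(v)/M=R+2$.

A surviving drain starts at an unreachable hub, since its pair is not banned by $S$ and its gates and toll are gone. Every chain has a stage with both gates removed. Thus no $O$–$D$ path uses a drain of this block, and every path from $s$ to $s'$ has length at least 1.

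*Step 3: A lower bound on attacks.* Consider an attack on $H_S$ after which $s$ is at distance 0 from $O$, while $D$ is at distance greater than 1. Call a pair $z$ *bought* if its drain survives. The hub of a bought pair must be at distance greater than 1 from $O$. The tail of every gate is within distance 1. So all gates and the toll of a bought pair are removed, and no item of $S$ bans it.

Let $k_v$ be the number of bought pairs at $v$, and let $f$ be the number of removed gates of unbought pairs. The weight of the attack inside the block is at least

$$R+\frac1M\sum_{\omega=(u,v)}(k_u+k_v)+\frac{4\kappa f}{M}.\tag{8}$$

In particular, it is at least $R$.

Suppose in addition that $\mathrm{val}(G,S)\le\eta$, and that no path of length 0 from $s$ to $s'$ survives. We claim that the weight is at least $R+\kappa$. Otherwise, (8) gives $f<M/4$, and fewer than $M/4$ edges have $k_u+k_v>4\kappa$. Every chain has a stage with both gates removed. Hence more than $M/2$ edges have an accepted pair of bought labels and satisfy $k_uk_v\le4\kappa^2$.

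Give each vertex a uniformly random bought label, independently, or any label if it has none. The expected fraction of counted edges exceeds $1/(8\kappa^2)=\eta$. This contradiction proves the claim.

*Step 4: Blocks in series.* For $j=K,K-1,\dots,1$, define

$$\kappa_j=2K+1+\sum_{i=j+1}^{K}8\kappa_i\,\gamma(\eta_i)^2,\qquad\eta_j=\frac1{8\kappa_j^2}.\tag{9}$$

These constants depend only on $K$. Build block $j$ from $\kappa_j$, with entrance $s_j$, exit $s_{j+1}$ and total drain weight $R_j$. Here $s_1=O$ and $s_{K+1}=D$. Put $B=\sum_j(R_j+2)$. The network is acyclic, and every $O$–$D$ path contains a drain or a gate of block $K$.

In case b), apply Step 2 in every block. The attack has weight $B$. Every surviving $O$–$D$ path crosses all $K$ blocks, and so has length at least $K$.

In case a), take $S$ from Lemma 8-a). Suppose that an attack makes the distance greater than 1. Some block then has no path of length 0 from entrance to exit. Let $j$ be the first such block. The entrances $s_1,\dots,s_j$ are at distance 0 from $O$. By Step 3, (7) and (9), the attack has weight at least

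$$\sum_{i\le j}R_i+\kappa_j\ \ge\ \sum_{i=1}^KR_i+2K+1\ >\ B.$$

Finally, multiply all weights and $B$ by the product of the edge counts of the $K$ games. They become polynomially bounded integers. ∎

### D. Proofs of Theorem 2 and Corollary 5

For integers $1\le r\le n$, a *ladder* has nodes $l_0=O,l_1,\dots,l_{r-1}$ and $u_1,\dots,u_n=D$. Its links are as follows.

- Slow links $l_{i-1}\to l_i$ for $1\le i<r$, and $u_{i-1}\to u_i$ for $2\le i\le n$, have cost 0 and length $1/n$.
- Return links $u_i\to l_i$ for $1\le i<r$ have cost 0 and length 0.
- There are $n$ *shortcuts*, of cost $1/n$ and length 0. Shortcut $i$ is $l_{i-1}\to u_i$ if $i\le r$, and $u_{i-1}\to u_i$ if $i>r$.

**Lemma 10:** In a ladder:

a) An $O$–$D$ path using $j$ shortcuts has length $1-j/n$.

b) Failure of shortcuts $1,\dots,r$ disconnects $O$ from $D$.

c) If $f<r$ shortcuts fail and no other link does, a path of length $f/n$ survives.

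*Proof:* Shortcuts and slow links raise the node index by one, and return links preserve it. This gives a). The first $r$ shortcuts are the only links from an $l$-node to a $u$-node, which gives b).

For c), let $i\le r$ be the largest index of a surviving shortcut among the first $r$. Travel to $l_{i-1}$, taking each surviving earlier shortcut followed by its return link. Take shortcut $i$, and continue along the $u$-nodes, again taking each surviving shortcut. This path uses all $n-f$ surviving shortcuts. ∎

*Proof of Theorem 2:* Choose an integer $K\ge\max\{n,2/\varepsilon\}$, and take $H,B,L$ from Lemma 9. Let $p$ be the number of optional arcs, and set

$$r=\lfloor\psi n\rfloor+1\le n,\qquad\sigma=r-\psi n\in(0,1],\qquad Q=2p+n^2+n+1.$$

*Construction.* Convert $H$ into a *core* as follows.

- A fixed arc becomes a link of cost 0, with its length divided by $K$.
- An optional arc becomes a link of cost $1/(KL)$ and length 0.
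- A weak arc of weight $w$ becomes $n$ *bundles* in series. Each bundle has $Qw$ parallel links of cost $1/n$ and length 0.

Add links of cost $1/n$ and length 0 from $O$ to a dead-end node, until the number $m_0$ of positive-cost links in the core satisfies $\psi m_0\ge Q(B+1)$.

Let $\nu$ be the largest integer with $\psi m_0-\nu\sigma\ge Q(B+1)-1$. Then $\nu\ge1$, and $\nu$ is polynomially bounded because $\sigma$ is a positive constant. Place $\nu$ ladders in parallel with the core, sharing only $O$ and $D$.

The network has $m=m_0+\nu n$ links of positive cost. Since $\psi m=\nu r+(\psi m_0-\nu\sigma)$ and $\sigma\le1$, the maximality of $\nu$ gives

$$\lfloor\psi m\rfloor=\nu r+Q(B+1)-1.\tag{10}$$

The network is acyclic, and $a_{\max}\le1/n$. Every $O$–$D$ path in the core crosses the $n$ bundles of some weak arc, so its investment cost is at least 1. Every ladder path has $a(P)+c(P)=1$. Hence $C=1$.

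*A true formula gives (Y).* Reinforce all links of cost 0, together with the set $S$ of Lemma 9-a). The investment is $1/K$, and $|U|\le m$. Consider any admissible failure set.

If some ladder loses fewer than $r$ shortcuts, Lemma 10-c) gives a path of length at most $(r-1)/n$. Otherwise, by (10), fewer than $Q(B+1)$ core links fail. The weak arcs having a completely failed bundle then have total weight at most $B$, and Lemma 9-a) gives a path of length at most $1/K$. Therefore

$$J^*\le\frac1K+\max\Big\{\frac{r-1}{n},\frac1K\Big\}\le\frac{\lfloor\psi n\rfloor}{n}+\varepsilon.$$

*A false formula gives (N).* Since $J^*\le C=1$, it suffices to show $J(X)\ge1$ for each plan with $a(X)<1$. Such a plan contains a set $S$ of fewer than $KL$ optional links, and fewer than $n$ other links of positive cost. In particular, every weak arc has a bundle with no reinforced link. Let $F$ consist of:

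- all unreinforced optional links;
- one wholly unreinforced bundle for each weak arc in the attack that Lemma 9-b) provides for $S$;
- shortcuts $1,\dots,r$ of every ladder with no reinforced shortcut;
- all unreinforced shortcuts of the other ladders, of which there are fewer than $n$.

Then $|F|\le p+QB+\nu r+n^2$. Also $|U|\ge m-p-n$, so (10) gives

$$\lfloor\psi|U|\rfloor\ge\nu r+QB+Q-1-p-n=p+QB+\nu r+n^2.$$

Thus $F$ is admissible. Every surviving core path has length at least 1. The ladders with no reinforced shortcut are disconnected. In the other ladders, a path uses at most $n\,a(X)$ shortcuts, so its length is at least $1-a(X)$. Hence $T(X)\ge1-a(X)$, and $J(X)\ge1$. ∎

Parallel links are not essential to Theorem 2. Following each link by a private link of cost 0 and length 0 removes them and leaves both cases of the proof unchanged.

*Proof of Corollary 5:* Take $H,B,L$ from Lemma 9, with $p$ optional arcs. Put $Q=p+1$ and $B'=QB+p$. Replace each fixed arc by $B'+1$ parallel copies. Replace each weak arc of weight $w$ by $KL+1$ bundles in series, each of $Qw$ links of length 0. Keep the optional arcs as single links.

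If the formula is true, protect the set $S$ of Lemma 9-a). No fixed arc can be severed. Since $B'<Q(B+1)$, the severed weak arcs have total weight at most $B$, and a path of length at most 1 survives.

If it is false, any $KL$ protected links leave one bundle of each weak arc untouched. The adversary deletes the unprotected optional links and carries out the attack of Lemma 9-b) on untouched bundles. This takes at most $B'$ deletions and makes the distance at least $K$. ∎
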